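# Minimax Pareto Front Identification for Risk Measures under Uncontrollable Input Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to identify the Pareto front of risk measures when the environment can be neither controlled nor modeled. We assume only that, for each value of the environmental variable, the black-box function lies in the unit ball of a Matérn-$\nu$ or Gaussian ($\nu=\infty$) reproducing kernel Hilbert space on $[0,1]^d$. Up to logarithmic factors, accuracy $\epsilon$ costs $\epsilon^{-e}$ evaluations. The exponent is $2+d/\nu$ for the Bayes risk, variance and standard deviation. It is $\max\{2+d/\nu,\,1+d/2\}$ for conditional value-at-risk, all other nonlinear spectral risks with bounded weights, and the mean absolute deviation. It is $\max\{2+d/\nu,\,1+d\}$ for value-at-risk and the probabilistic threshold under density bounds. Risk aversion therefore causes a curse of dimensionality that no smoothness removes, although a simulator does. Among Lipschitz coherent risk measures, only the Bayes risk escapes it. The upper bounds use a multilevel decomposition of the output variable. The lower bounds use random plane waves that come into focus at one hidden design.

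## 1. Introduction

This paper concerns Pareto optimization of expensive black-box functions under input uncertainty. Each objective $f^{(m)}(x,w)$ depends on a design variable $x$ and a random environmental variable $w$. A risk measure $\rho^{(m)}$ turns it into a function of the design, and the problem is

$$\text{maximize }\ (F^{(1)}(x),\dots,F^{(M)}(x))\ \text{ over }x\in\mathcal X,\qquad F^{(m)}(x)=\rho^{(m)}(f^{(m)}(x,w)).$$

Inatsu et al. (2024) gave a method with accuracy and termination guarantees for general risk measures. It fits a Gaussian process (GP) jointly in $(x,w)$ and converts its credible band into bounding boxes for the risks. Their main results concern the *simulator setting*, where $w$ can be chosen. In the *uncontrollable setting*, nature draws a new $w$ for every evaluation. There they obtain convergence for a finite set of environments, while the bound in their continuous example does not tend to zero. In both settings $w$ must be observed, its distribution must be known, and $f$ must be regular in $w$.

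Outside a simulator, the environment is often hidden or too complex to model. One would then like to model $F$ directly, as the naive baselines of that paper do. The obstacle, which also motivates its bounding boxes, is that $F$ need not inherit the regularity of $f$. This raises a basic question: how much does smoothness of the black box in $x$ help when the target is a risk measure?

We answer this question for the basic risk measures listed by Inatsu et al. (2024); see Table 1. Our contributions are the following.

- We construct bounding boxes without observing $w$, knowing its distribution, or assuming regularity in $w$. For conditional value-at-risk (CVaR), the Gaussian kernel and $d\ge2$, the cost is $\tilde O(\epsilon^{-1-d/2})$. This is the square root of the best earlier bound known to us.
- We prove matching lower bounds for all adaptive randomized methods, including those that observe $w$ and know its distribution.
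- We prove that every Lipschitz coherent risk measure except the Bayes risk has an exponent growing linearly in $d$, even for the Gaussian kernel. With a simulator, the exponent for that kernel is at most 2.

**Table 1.** Exponent of $1/\epsilon$ in the number of evaluations. Earlier bounds are for $M=1$ and $\nu>1$.

| Risk measure | Earlier upper bound | Minimax exponent |
|---|---|---|
| Bayes risk, variance, standard deviation | $2+d/\nu$ (Bayes risk) | $e_1=2+d/\nu$ |
| CVaR, other spectral risks, mean absolute deviation | $2+d$ (CVaR) | $e_2=\max\{e_1,\,1+d/2\}$ |
| Value-at-risk (VaR), probabilistic threshold | $2+d$ (VaR) | $e_3=\max\{e_1,\,1+d\}$ |
| Worst case, best case | none | $\infty$ |

**Related Work.** Joint GP models for risk measures are used by Cakmak et al. (2020), Iwazaki et al. (2021), Nguyen et al. (2021) and Inatsu (2025). The closest work in our observation model is Torossian et al. (2019). They bound the simple regret for VaR and CVaR through a near-optimality dimension, which gives $\tilde O(\epsilon^{-2-d})$ in the worst case over Lipschitz objectives. Takemori (2022) and Dey et al. (2026) obtain kernel-type rates by assuming structure in the family of output distributions. Our lower bounds show that smoothness of the black box alone does not give such rates. For the Bayes risk, $e_1$ is the usual kernel bandit exponent (Scarlett et al., 2017; Vakili et al., 2021).

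Several of our tools have earlier sources. Multilevel estimation of parametric integrals is due to Heinrich (2001), and Giles et al. (2015) combine multilevel estimation with smoothed indicator functions. Those methods reuse random inputs, which is impossible here. Section 3.2 uses the envelope of Lasry and Lions (1986), in the spirit of the polytope approximations of Dudley (1974) and Bronshtein and Ivanov (1975). Our plane-wave construction is related to the Radon transform view of random coefficient regression (Beran et al., 1996; see also Holzmann and Meister, 2020).

## 2. Preliminary

**Problem Setup.** Let $\mathcal X=[0,1]^d$, let $(\Omega,P_w)$ be any probability space, and let $f^{(1)},\dots,f^{(M)}:\mathcal X\times\Omega\to\mathbb R$ be measurable. At iteration $t$ the method chooses $x_t$. Then $w_t\sim P_w$ is drawn independently, and the values $f^{(m)}(x_t,w_t)$ are observed. There is no separate observation noise: all randomness belongs to $w$ and counts toward the risk.

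The output is a nonempty set $\hat\Pi\subset\mathcal X$, assessed by the inference discrepancy $I=\max\{I^{(i)},I^{(ii)}\}$ of Inatsu et al. (2024). Its two parts are $\ell_\infty$ distances to Pareto fronts. Such distances are attained along the direction $(1,\dots,1)$, which gives

$$I^{(i)}=\sup_{x\in\mathcal X}\inf_{x'\in\hat\Pi}\max_m\{F^{(m)}(x)-F^{(m)}(x')\},\qquad I^{(ii)}=\sup_{x'\in\hat\Pi}\sup_{x\in\mathcal X}\min_m\{F^{(m)}(x)-F^{(m)}(x')\}.$$

For $M=1$, $I$ is the largest simple regret in $\hat\Pi$.

**Regularity Assumption.** Let $k(x,x')=\int e^{i\omega^\top(x-x')}S(\omega)\,d\omega$ be a Matérn kernel with parameter $\nu>0$, or a Gaussian kernel, for which we write $\nu=\infty$. Here $S$ is a probability density, and $S(\omega)\asymp(1+|\omega|)^{-2\nu-d}$ in the Matérn case. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathcal X$. We assume

$$\|f^{(m)}(\cdot,w)\|_{\mathcal H}\le1\quad\text{for all }m\text{ and }w. \tag{2.1}$$

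In particular, $|f^{(m)}|\le1$. Up to scaling, (2.1) follows from a bound on a joint Matérn or Gaussian norm in $(x,w)$. It also covers input noise $f(x,w)=g(x+w)$ when $g$ has bounded norm on $\mathbb R^d$.

**Risk Measures.** Every risk measure here depends only on the law of its argument, and larger values are better. Let $q_Y$ be the quantile function of $Y$. We call $\rho$:

- *Lipschitz* if $|\rho(X)-\rho(Y)|\le K\,\mathbb E|X-Y|$ for some $K\ge1$;
- *Lipschitz coherent* if it is also concave and $\rho(aY+c)=a\rho(Y)+c$ for $a\ge0$ and $c\in\mathbb R$ (monotonicity is not needed);
- *spectral* if $\rho(Y)=\int_0^1\gamma(u)q_Y(u)\,du$ for a bounded nonincreasing probability density $\gamma$. CVaR has $\gamma=\alpha^{-1}1_{(0,\alpha)}$.

The first three rows of Table 1 correspond to three types.

1. *Moment type:* $\mathbb EY$, $-\mathrm{Var}\,Y$ and $-\sqrt{\mathrm{Var}\,Y}$.
2. *Shortfall type:* all spectral risks other than $\mathbb EY$, and $-\mathbb E|Y-\mathbb EY|$.
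3. *Quantile type:* $q_Y(\alpha)$ with $\alpha\in(0,1)$, and $\mathbb P(Y\ge0)$.

Only objectives of quantile type are required to satisfy the next condition.

**Condition 2.1.** For every $x$, $f(x,w)$ has a density bounded by $\Gamma$. For VaR, this density is also at least $1/\Gamma$ within distance $1/\Gamma$ of the $\alpha$-quantile.

Constants $c,C$ may depend on $d$, $k$, $M$, $\Gamma$ and the risk measures. A tilde on $O$, $\Omega$ or $\Theta$ also hides powers of logarithms of the accuracy and confidence parameters.

## 3. Proposed Method

We treat the objectives separately and drop the index $m$. This section covers concave Lipschitz risk measures. Appendix A covers the others.

Fix a working precision $\tau\in(0,1/4]$. Let $\Lambda\ge1$ be the smallest number with $\int_{|\omega|>\Lambda}S\le\tau^2$, so that $\Lambda=\tilde O(\tau^{-1/\nu})$. Each $g$ in the unit ball of $\mathcal H$ has a minimum-norm extension $g(x)=\int e^{i\omega^\top x}\tilde g(\omega)S(\omega)\,d\omega$ with $\int|\tilde g|^2S\le1$. Let $g_\Lambda$ be this integral restricted to $|\omega|\le\Lambda$, and put $L_j=1+(\int_{|\omega|\le\Lambda}|\omega|^{2j}S)^{1/2}$ for $j=1,2$. The Cauchy–Schwarz inequality and the form of $S$ give, on $\mathbb R^d$,

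$$|g-g_\Lambda|\le\tau,\quad |g_\Lambda|\le1,\quad \|\nabla g_\Lambda\|\le L_1,\quad \|\nabla^2g_\Lambda\|\le L_2,\quad L_j=\tilde O(1+\tau\Lambda^j). \tag{3.1}$$

We write $f_\Lambda(\cdot,w)$ for the truncation of $f(\cdot,w)$, and $F_\Lambda(x)=\rho(f_\Lambda(x,w))$.

### 3.1. Multilevel Estimation at a Single Design

Define the shortfall function $H_Y(s)=\mathbb E(s-Y)_+$ and the integrated quantile function $Q_Y(u)=\int_0^uq_Y$. For $|Y|\le1$, the formula of Rockafellar and Uryasev (2000) reads

$$Q_Y(u)=\max_{|s|\le1}\{us-H_Y(s)\},\qquad u\in[0,1]. \tag{3.2}$$

For $u\in(0,1)$ the maximum is attained at $s=q_Y(u)$. The next lemma is a form of the representation of Kusuoka (2001).

**Lemma 3.1.** Let $\rho$ be concave and Lipschitz. For every integrable $Y$ there are $b\in[-K,K]$ and a nonnegative measure $\lambda$ on $(0,1)$, of mass at most $2K$, such that for all integrable $X$,

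$$\rho(X)-\rho(Y)\le b\,(\mathbb EX-\mathbb EY)+\int(Q_X-Q_Y)\,d\lambda. \tag{3.3}$$

Consequently, $|\rho(X)-\rho(Y)|\le3K\sup_{|s|\le1}|H_X(s)-H_Y(s)|$ whenever $|X|,|Y|\le1$.

It therefore suffices to estimate shortfall functions. Let $Z$ be standard normal, $\phi_\eta(y)=\mathbb E(y+\eta Z)_+$ and $\eta_j=2^{-j}$. We decompose

$$y_+=\sum_{j=0}^J\psi_j(y)+r_J(y),\qquad \psi_0=\phi_1,\qquad \psi_j=\phi_{\eta_j}-\phi_{\eta_{j-1}}\quad(j\ge1).$$

Level $j$ has size $O(\eta_j)$. After composition with $f_\Lambda$, it varies in $x$ on a scale of roughly $\min\{\eta_j,1/\Lambda\}$. Fine levels thus need many designs but few evaluations at each.

Divide $\mathcal X$ into the smallest number of congruent cubes of side at most $h_j=(\Lambda+2L_1/\eta_j)^{-1}$. Let $\mathcal I_j$ be tensor-product Chebyshev interpolation of degree $N=\lceil\log_2(1/\tau)\rceil$ on each cube. Write it as $\mathcal I_jv(x)=\sum_i\ell_i(x)v(x_i)$.

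**Lemma 3.2.** If $\eta_j\ge\tau/2$, then $\mathcal I_j$ has $\tilde O(\Lambda^d+\eta_j^{-d})$ nodes and $\sum_i|\ell_i(x)|=\tilde O(1)$. Let $\psi$ be entire and bounded by $C$ on the rectangle $\mathcal D_j=\{|\mathrm{Re}\,y|\le3,\ |\mathrm{Im}\,y|\le\eta_j\}$. Then, uniformly over $\|g\|_{\mathcal H}\le1$ and $|s|\le1$, the function $v(x)=\psi(s-g_\Lambda(x))$ satisfies

$$\sup_{\mathcal X}|v-\mathcal I_jv|=\tilde O(\tau).$$

This applies to $\psi=\psi_j$ and to $\psi=\psi_j'$.

Take $J=\lceil\frac12\log_2(1/\tau)\rceil$. For $j=0,\dots,J$, evaluate each node $x_i$ of $\mathcal I_j$ exactly $\lceil\eta_j^2/\tau^2\rceil$ times. Let $\hat D_j(x_i,s)$ be the average of $\psi_j(s-y)$ over these observations.

A *probe* at a design $x$ makes $\lceil1/\tau\rceil$ new evaluations at $x$ and forms

$$\hat H(x,s)=\sum_{j=0}^J\mathcal I_j\hat D_j(x,s)+\{\text{average of }r_J(s-y)\text{ over the new observations}\}.$$

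It returns $\rho(\hat\mu)$, where $\hat\mu$ is a law on $[-1,1]$ minimizing $\sup_{|s|\le1}|H_{\hat\mu}(s)-\hat H(x,s)|$. We will show that a probe has error $\tilde O(\tau)$, although it costs only about $1/\tau$ evaluations.

### 3.2. Acquisition Function and Bounding Box

The function $F$ can have kinks, so probing it on a grid would need $\tau^{-d}$ probes. We interpolate a smooth envelope instead. Put $L=K(L_1+L_2)$ and $\mathcal Z=[-\frac12,\frac32]^d$. For an *anchor* $z\in\mathcal Z$, define

$$a_z(x)=F_\Lambda(x)-L|x-z|^2,\qquad G(z)=\max_{x\in\mathcal X}a_z(x).$$

**Lemma 3.3.** Each $a_z$ is concave. The function $G+L|\cdot|^2$ is convex and $G-L|\cdot|^2$ is concave. For every $x\in\mathcal X$,

$$F_\Lambda(x)=\min_{z\in\mathcal Z}\{G(z)+L|x-z|^2\}.$$

Place the anchors on the coarsest regular grid in $\mathcal Z$ with mesh at most $\sqrt{\tau/L}$. For each anchor, maximize the acquisition function $a_z$ by nested trisection, using probes in place of $F_\Lambda$.

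In one dimension, a round of trisection queries the two points dividing the current interval into thirds. It discards the outer third next to the smaller value. After $\lceil\log_{3/2}(L/\tau)\rceil$ rounds, the procedure queries one remaining point and returns that value. In higher dimensions, a query for the first coordinate is answered by running the procedure on the remaining coordinates.

Let $\hat G$ be the multilinear interpolant of the returned values, and set

$$\hat F(x)=\min_{z\in\mathcal Z}\{\hat G(z)+L|x-z|^2\}.$$

The bounding box of $x$ is $B(x)=\prod_m[\hat F^{(m)}(x)-\epsilon/4,\ \hat F^{(m)}(x)+\epsilon/4]$.

### 3.3. Pareto Front Estimation

We have $|f(x,w)-f(x',w)|\le\sqrt{2-2k(x,x')}$. Hence we can fix in advance a finite grid $\mathcal X_0$ such that each $x$ has a grid point at which every risk differs by at most $\epsilon/4$. This needs no evaluations. Let $\hat\Pi$ consist of the grid points whose estimated risks are not strictly exceeded in all objectives by another grid point.

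**Algorithm 1.** Multilevel bounding boxes for an uncontrollable environment.

1. For each objective, collect the observations for levels $0,\dots,J$.
2. Maximize $a_z$ for every anchor and compute $\hat F^{(m)}$.
3. Return $\hat\Pi$ and the boxes $B(x)$.

For moment type, quantile type and nonconcave Lipschitz objectives, steps 1 and 2 are replaced by the estimators of Appendix A.

## 4. Theoretical Analysis

We first state the accuracy and termination guarantee. All proofs are in Appendix B.

**Theorem 4.1.** Assume (2.1), and let $\epsilon,\delta\in(0,1/2)$. Assign to each objective the first applicable exponent:

- $e_1$ if it is of moment type;
- $e_2$ if it is concave and Lipschitz;
- $e_3$ if it is Lipschitz or of quantile type.

Let $e$ be the largest assigned exponent. For a suitable $\tau=\tilde\Theta(\epsilon)$, Algorithm 1 stops after $\tilde O(\epsilon^{-e})$ evaluations. With probability at least $1-\delta$, every $B(x)$ contains the true risk vector and $I\le\epsilon$.

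The boxes are valid at all designs. They therefore also give boxes for weighted sums and other Lipschitz functions of these risks.

For the lower bounds we give the method more information. Let $P_w$ be the uniform law on $[0,1)$, known to the method, and reveal $w_t$ after $x_t$ is chosen. Let $T^*(\epsilon)$ be the smallest budget with which some adaptive randomized method achieves $\mathbb P(I\le\epsilon)\ge2/3$ on every instance satisfying the assumptions of Section 2.

**Theorem 4.2.** Suppose that each objective is of moment, shortfall or quantile type, and that $\Gamma$ is a sufficiently large constant. With $e$ as in Theorem 4.1,

$$T^*(\epsilon)=\tilde\Theta(\epsilon^{-e})\qquad(\epsilon\to0).$$

In particular, one CVaR objective forces $\tilde\Omega(\epsilon^{-1-d/2})$ evaluations for every $\nu$. The growth with $d$ is not special to spectral risks.

**Theorem 4.3.** Let $M=1$ and $\nu\in(0,\infty]$. If $\rho$ is Lipschitz coherent and is not the Bayes risk, then

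$$T^*(\epsilon)=\tilde\Omega(\epsilon^{-(d+4)/3}).$$

For the worst-case and best-case risks, $T^*(\epsilon)=\infty$ for all small $\epsilon$.

Thus, for the Gaussian kernel and $d\ge3$, the Bayes risk is the only Lipschitz coherent risk measure that can be optimized with $\tilde O(\epsilon^{-2})$ evaluations. A standard sample average argument shows that the cause is the inability to repeat an environment.

**Theorem 4.4.** Suppose that the method may draw environments from $P_w$ and evaluate each at several designs. For concave Lipschitz and quantile type objectives, the accuracy guarantee of Theorem 4.1 is then achievable with $\tilde O(\epsilon^{-2-d/\nu})$ evaluations.

## 5. Conclusion

We have found the minimax cost of Pareto front identification, up to logarithms, when the environment is uncontrollable and unmodeled. Smoothness in the design variable can be fully exploited for moments. For shortfalls and quantiles it helps only until the exponents $1+d/2$ and $1+d$ are reached. Doing better requires more, such as repeated environments or a model of the dependence on $w$.

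The results have three limitations. First, $d$ is fixed, and the hidden constants and logarithmic powers grow with it. Second, we do not treat observation noise that must be excluded from the risk, and our lower bounds concern (2.1) rather than the stronger joint norm bound of Inatsu et al. (2024). Third, for a general Lipschitz coherent risk other than the Bayes risk, we only locate the exponent between $\max\{e_1,(d+4)/3\}$ and $e_2$.

# Appendix

## A. Extension

### A.1. Quantile Type and Nonconcave Lipschitz Risks

Take $J=\lceil\log_2(1/\tau)\rceil$. For $j\le J$, evaluate each node of $\mathcal I_j$ exactly $n_j=\lceil\eta_j/\tau^2\rceil$ times. Let $\hat D_j'(x_i,s)$ be the average of $\psi_j'(s-y)$. Estimate the distribution function $\Psi(x,s)=\mathbb P(f(x,w)\le s)$ by

$$\hat\Psi(x,s)=\sum_{j=0}^J\mathcal I_j\hat D_j'(x,s).$$

The estimate of VaR is $\inf\{s\in[-1,1]:\hat\Psi(x,s)\ge\alpha\}$. The estimate of the probabilistic threshold is $1-\hat\Psi(x,0)$. For a Lipschitz risk, apply $\rho$ to a law on $[-1,1]$ whose distribution function is closest to $\hat\Psi(x,\cdot)$ in $L^1[-1,1]$.

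### A.2. Moment Type

For the mean and variance, evaluate each node of $\mathcal I_0$ exactly $\lceil\tau^{-2}\rceil$ times and interpolate the first two sample moments.

For the standard deviation, we work on each cube of $\mathcal I_0$ separately. Let $p_1,\dots,p_D$ be a basis of the polynomials of degree at most $2N$ in each coordinate, so $D=(2N+1)^d$. Let $\xi=\tilde O(\tau)$ be the error bound specified in Section B.4. Start from $U\equiv2$ and repeat the following $N$ times.

1. Choose $x_1,\dots,x_D$ in the cube to maximize $|\det(p_l(x_i))|/\prod_iU(x_i)$. This is a weighted barycentric spanner (Awerbuch and Kleinberg, 2008).
2. Evaluate each $x_i$ exactly $\lceil\tau^{-2}\rceil$ times. Let $\hat V$ be the polynomial interpolating the sample variances.
3. Replace $U$ by $(\hat V+6D\xi U)^{1/2}$.

The final $U$ estimates the standard deviation. Here and in Section A.1, if a quantity is undefined, the estimate is arbitrary. This happens only on the failure event.

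## B. Proofs

### B.1. Proof of Lemma 3.1

Regard $\rho$ as a concave $K$-Lipschitz function on $L^1[0,1]$. It has a supergradient $W$ at $Y$ with $|W|\le K$. Write $W=\gamma(U)$, where $\gamma$ is nonincreasing and $U$ is uniform. By law invariance,

$$\rho(X)=\rho(q_X(U))\le\rho(Y)+\int_0^1\gamma q_X-\mathbb E[WY]\le\rho(Y)+\int_0^1\gamma\,(q_X-q_Y).$$

The last step is the Hardy–Littlewood rearrangement inequality. Now write $\gamma(u)=b+\lambda((u,1))$ almost everywhere, with $b=\gamma(1-)$. Fubini's theorem gives (3.3). The final claim follows from $\mathbb EY=Q_Y(1)$ and (3.2), and by exchanging $X$ and $Y$. ∎

If $\rho$ is positively homogeneous, substituting $X=0$ and $X=2Y$ in (3.3) shows that

$$\rho(X)\le b\,\mathbb EX+\int Q_X\,d\lambda\quad\text{for all }X,\text{ with equality at }X=Y. \tag{B.1}$$

### B.2. Proof of Lemma 3.2

There are at most $\lceil1/h_j\rceil^d(N+1)^d$ nodes. By (3.1) and $\eta_j\ge\tau/2$, we have $1/h_j=\tilde O(\Lambda+1/\eta_j)$.

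Let $x,x'\in\mathbb R^d$ with $|x'|\le h_j$. Since $|e^u-1|\le2|u|$ for $|u|\le1$,

$$|g_\Lambda(x+ix')-g_\Lambda(x)|\le\int_{|\omega|\le\Lambda}|e^{-\omega^\top x'}-1|\,|\tilde g|\,S\le2L_1h_j\le\eta_j.$$

Thus $s-g_\Lambda(x+ix')\in\mathcal D_j$, and the entire function $v$ is bounded by $C$ at all such points.

We use two facts about degree-$N$ Chebyshev interpolation (Trefethen, 2013, Theorems 8.2 and 15.2). Its Lebesgue constant is at most $1+\log(N+1)$. Its error is at most $4C2^{-N}$ for a function analytic and bounded by $C$ in the Bernstein ellipse of parameter 2.

For an interval of length at most $h_j$, that ellipse has imaginary parts at most $3h_j/8$. Interpolating one coordinate at a time therefore gives

$$\sum_i|\ell_i(x)|\le(1+\log(N+1))^d,\qquad |v-\mathcal I_jv|\le4dC\,2^{-N}(1+\log(N+1))^{d-1}.$$

It remains to check $\psi_j$ and $\psi_j'$. On the real line, $|\phi_\eta(y)-y_+|\le\eta$ and $0\le\phi_\eta'\le1$. Hence

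$$\psi_j\text{ and }r_J\text{ are 1-Lipschitz},\qquad |\psi_j|\le4\eta_j\text{ on }[-3,3],\qquad |r_J|\le\eta_J. \tag{B.2}$$

The function $\phi_\eta''$ is the $N(0,\eta^2)$ density. So $\psi_j$ is entire, and $|\psi_j''|\le C/\eta_j$ on $\mathcal D_j$. Integrating vertically from the real axis bounds $\psi_j'$ and $\psi_j$ by a constant on $\mathcal D_j$. ∎

### B.3. Proof of Lemma 3.3

By (3.1), $f_\Lambda$ at the midpoint of $x$ and $x'$ differs from the average of its endpoint values by at most $L_2|x-x'|^2/8$. Since $\rho$ is concave and Lipschitz,

$$F_\Lambda\Big(\frac{x+x'}2\Big)\ge\frac{F_\Lambda(x)+F_\Lambda(x')}2-\frac L8|x-x'|^2.$$

Also, $F_\Lambda$ is $L$-Lipschitz. Hence $F_\Lambda-\frac L2|\cdot|^2$ is concave on $\mathbb R^d$, and so is $a_z$.

The function $G(z)+L|z|^2$ is a maximum of affine functions of $z$, so it is convex. Next,

$$a_z(x)-L|z|^2=\Big(F_\Lambda(x)-\frac L2|x|^2\Big)-2L\Big|z-\frac x2\Big|^2$$

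is jointly concave in $(x,z)$. Its maximum over $x\in\mathcal X$ is therefore concave in $z$.

By definition, $F_\Lambda(x)\le G(z)+L|x-z|^2$ for every $z$. For the reverse inequality, concavity of $F_\Lambda-\frac L2|\cdot|^2$ gives a vector $p$ with

$$F_\Lambda(x+v)\le F_\Lambda(x)+p^\top v+\tfrac L2|v|^2\quad\text{for all }v.$$

The Lipschitz property forces $|p|\le L$. Then $z=x-p/(2L)$ lies in $\mathcal Z$, and $a_z(x+v)\le a_z(x)-\frac L2|v|^2$. Thus $G(z)=a_z(x)$, which is the required equality. ∎

### B.4. Proof of Theorem 4.1

For each objective we show that $\sup_x|\hat F-F|=\tilde O(\tau)$ with probability at least $1-\delta/M$, at the stated cost in terms of $\tau$. Every union bound below is over a deterministic number of events that is polynomial in $1/\tau$. At adaptively chosen designs, concentration inequalities are applied conditionally on the past.

**Concave Lipschitz risks.** Let $D_j(x,s)=\mathbb E\psi_j(s-f(x,w))$. Apply Hoeffding's inequality on a grid of mesh $\tau$ in $s$, and use (B.2). This gives $|\hat D_j-D_j|=\tilde O(\tau)$ at all nodes and all $|s|\le1$. Replacing $f$ by $f_\Lambda$ changes $D_j$ by at most $\tau$. Lemma 3.2, averaged over $w$, then yields

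$$\sup_{x\in\mathcal X,\,|s|\le1}|\mathcal I_j\hat D_j(x,s)-D_j(x,s)|=\tilde O(\tau).$$

Since $|r_J|\le\sqrt\tau$, the average of $\lceil1/\tau\rceil$ values of $r_J(s-y)$ also has error $\tilde O(\tau)$, uniformly in $s$. By Lemma 3.1 and $|F-F_\Lambda|\le K\tau$, every probe returns $F_\Lambda(x)$ with error $\tilde O(\tau)$.

Now consider one-dimensional trisection of a concave $O(L)$-Lipschitz function $a$, with query error $\xi$. Suppose the queried points are $t_1<t_2$ and the right third is discarded; the other case is symmetric. Then $a(t_2)-a(t_1)\le2\xi$. For every discarded $t$, concavity gives

$$a(t)\le a(t_2)+\frac{t-t_2}{t_2-t_1}\{a(t_2)-a(t_1)\}\le a(t_2)+2\xi.$$

So each round lowers the maximum by at most $2\xi$. After $n=\lceil\log_{3/2}(L/\tau)\rceil$ rounds, the returned value is within $(2n+1)\xi+O(\tau)$ of the original maximum.

Partial maximization preserves concavity and the Lipschitz constant. By induction on the dimension, $(2n+1)^d=\tilde O(1)$ probes give $G(z)$ with error $\tilde O(\tau)$.

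By Lemma 3.3, linear interpolation of $G$ along one coordinate with mesh $h$ has error at most $Lh^2/4$. Multilinear interpolation on the anchors thus adds at most $d\tau/4$. The last identity of Lemma 3.3 gives $\sup|\hat F-F|=\tilde O(\tau)$.

The levels cost

$$\sum_{j\le J}\tilde O(\Lambda^d+\eta_j^{-d})\frac{\eta_j^2}{\tau^2}=\tilde O(\tau^{-2-d/\nu}+\tau^{-1-d/2}).$$

There are $O((L/\tau)^{d/2})=\tilde O(\tau^{-d/2}+\Lambda^d)$ anchors, each costing $\tilde O(1/\tau)$. The total is $\tilde O(\tau^{-e_2})$.

**Quantile type and Lipschitz risks.** The cost is $\sum_j\tilde O(\Lambda^d+\eta_j^{-d})\eta_j/\tau^2=\tilde O(\tau^{-e_3})$.

Let $D_j'(x,s)$ and $v_j(x,s)$ be the first and second moments of $\psi_j'(s-f(x,w))$. We have $|\psi_j'|\le1$, $|\psi_j''|\le C/\tau$ and $n_j\ge1/(2\tau)$. Bernstein's inequality on a grid of mesh $\tau^2$ in $s$ gives, at all nodes and all $|s|\le1$,

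$$|\hat D_j'-D_j'|=\tilde O\Big(\tau\sqrt{v_j/\eta_j}+\tau\Big).$$

Moreover, $\int_{-2}^2(\psi_j')^2\le C\eta_j$. Under Condition 2.1 this implies $v_j\le C\eta_j$.

For any distribution function $A$, the same condition gives

$$\mathbb E|A(s-f)-A(s-f_\Lambda)|\le\mathbb E[A(s-f+\tau)-A(s-f-\tau)]\le2\Gamma\tau.$$

Each $\psi_j'$ is a distribution function or a difference of two, so truncation changes $D_j'$ by $O(\tau)$. Finally, $\sum_jD_j'(x,s)=\mathbb E\Psi(x,s+\eta_JZ)$ is within $\Gamma\tau$ of $\Psi(x,s)$. Lemma 3.2 now gives $\sup|\hat\Psi-\Psi|=\tilde O(\tau)$. This handles the probabilistic threshold, and the lower density bound transfers the estimate to VaR.

Without Condition 2.1, integrate over $s\in[-1,1]$ instead. Then $\int v_j\,ds\le C\eta_j$, truncation contributes at most $2\tau$ per level, and the final smoothing contributes at most $\tau$. By the Cauchy–Schwarz inequality and Lemma 3.2, $\sup_x\int|\hat\Psi-\Psi|\,ds=\tilde O(\tau)$. The $L^1$ distance between two distribution functions equals $\mathbb E|X-Y|$ under the quantile coupling. This handles every Lipschitz risk.

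**Moment type.** For the mean and variance, use Hoeffding's inequality and Lemma 3.2 with $j=0$, $s=0$, and $\psi(y)=y$ or $y^2$.

For the standard deviation, fix a cube and let $V(x)=\mathrm{Var}(\mathcal I_0f_\Lambda(x,w))$. This is a polynomial of degree at most $2N$ in each coordinate. By Lemma 3.2, $\sqrt V$ is within $\tilde O(\tau)$ of the true standard deviation.

For $n$ independent observations from a law on $[0,1]$, the sample standard deviation has error at most $\sqrt{2\log(2/\delta')/(n-1)}$ with probability $1-\delta'$ (Maurer and Pontil, 2009, Theorem 10). Hence all sample standard deviations in Section A.2 are within some known $\xi=\tilde O(\tau)$ of $\sqrt V$.

Suppose that $U$ is continuous and $U\ge\max\{\sqrt V,\xi\}$, which holds initially. By Cramer's rule, the Lagrange polynomial of $x_i$ is bounded in absolute value by $U(x)/U(x_i)$. The sample variance at $x_i$ differs from $V(x_i)$ by at most $3\xi U(x_i)$. Thus $|\hat V-V|\le aU$, where $a=3D\xi$. The updated function $U'$ satisfies

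$$V+aU\le U'^2\le V+3aU\le\Big(\sqrt V+\frac{3a}2+\frac{U-\sqrt V}2\Big)^2.$$

The first inequality preserves the hypothesis on $U$. The others give $U'-\sqrt V\le\frac{3a}2+\frac12(U-\sqrt V)$. After $N$ rounds, $0\le U-\sqrt V\le3a+2\tau=\tilde O(\tau)$. All three moment estimators cost $\tilde O(\Lambda^d\tau^{-2})=\tilde O(\tau^{-e_1})$.

**Inference discrepancy.** Choose $\tau=\tilde\Theta(\epsilon)$ so that all estimation errors are at most $\epsilon/4$. Let $x\in\mathcal X$, with grid point $x_0$. Some $x'\in\hat\Pi$ has estimates at least those of $x_0$ in every objective, so $I^{(i)}\le3\epsilon/4$. Every $x'\in\hat\Pi$ has an estimate at least that of $x_0$ in some objective, so $I^{(ii)}\le3\epsilon/4$. ∎

### B.5. Reduction of the Lower Bounds to a Hidden Peak

Constants and plane waves do not belong to the Gaussian space, so we first construct a cutoff. Let $\mathrm{sinc}\,t=(\sin t)/t$. Let $\chi_n$ be the convolution of $1_{[-5n,5n]^d}$ with the probability density proportional to $\prod_i\mathrm{sinc}^{2n}(x_i/(2n))$.

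Then $0<\chi_n\le1$, $\|\chi_n\|_{L^2}\le(10n)^{d/2}$, and the Fourier transform of $\chi_n$ is supported in $[-1,1]^d$. Each sinc factor has integral at least 1, of which at most $8\cdot4^{-n}$ comes from $|x_i|>4n$. Hence $1-\chi_n\le C4^{-n}$ on $\mathcal X$.

By Plancherel's theorem, a function $g$ with Fourier transform supported in a bounded set $E$ satisfies

$$\|g\|_{\mathcal H}^2\le C\,\|g\|_{L^2(\mathbb R^d)}^2\big/\inf_ES. \tag{B.3}$$

Put $R=1/20$. A *hidden peak of height $\Delta$ and information $\kappa$* for $\rho$ consists of a law $\mu_0$ and random functions $Y_z:\mathbb R^d\to[-1,1]$, $z\in\mathcal X$, with the following properties. We write $\mu_{z,x}$ for the law of $Y_z(x)$, $x\in\mathcal X$.

- **(P1)** For some $\rho_0$, we have $\rho(\mu_{z,z})\ge\rho_0+\Delta$, and $\rho(\mu_{z,x})\le\rho_0+\Delta/4$ whenever $|x-z|\ge R$.
- **(P2)** $\int_{\mathcal X}\mathrm{KL}(\mu_0\,\|\,\mu_{z,x})\,dz\le\kappa$ for every $x$.
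- **(P3)** $\|\chi_nY_z\|_{\mathcal H}\le Cn^{d/2}$ for every $n\ge1$ and every realization.

For quantile type, we also require the $\mu_{z,x}$ to satisfy Condition 2.1 with a fixed constant. For VaR we require $\rho_0=0$.

**Lemma B.1.** In the settings of Theorems 4.2 and 4.3 there is $\Delta_\epsilon=\tilde O(\epsilon)$ with the following property for small $\epsilon$. If one objective has a hidden peak of height at least $\Delta_\epsilon$ and information $\kappa$, then $T^*(\epsilon)\ge1/(2\kappa)$.

*Proof.* Let that objective be the first.

*Step 1: the first objective.* Set $f_z=a\chi_nY_z$, where $a=(Cn^{d/2})^{-1}\le1$, so that (2.1) holds. Let $F_z$ be its risk and put $\Delta_\epsilon=8\epsilon/a^2$. We claim that

$$F_z(z)\ge F_z(x)+2\epsilon\quad\text{whenever }|x-z|\ge R. \tag{B.4}$$

For quantile type, take $n$ constant with $\chi_n\ge1/2$ on $\mathcal X$. The gap is then at least $a\Delta/4$, and Condition 2.1 holds for large $\Gamma$. Otherwise take $n=\lceil\log_2(1/\epsilon)\rceil$. The risk is positively homogeneous of degree $i\in\{1,2\}$, so $F_z(x)=a^i\rho(\mu_{z,x})+O(\epsilon^2)$. In both cases (B.4) follows from (P1).

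*Step 2: the other objectives.* For $m\ge2$ we use independent instances, not depending on $z$, such that

$$F^{(m)}(x')-F^{(m)}(x)\ge c\quad\text{whenever }x_1'-x_1\ge R. \tag{B.5}$$

These exist because $\mathcal H$ is dense in $C(\mathcal X)$. For a homogeneous risk, choose $Y$ uniform on an interval with $\rho^{(m)}(Y)\ne0$. Use a small multiple of $g(x)Y$, where $g\in\mathcal H$ approximates $1+x_1$ if $\rho^{(m)}(Y)>0$, and $2-x_1$ otherwise. For the probabilistic threshold, use a small multiple of $g(x)-g_0(x)Y$, with $g\approx1+x_1$, $g_0\approx1$ and $Y$ uniform on $[0,3]$.

*Step 3: observing $w$ does not help.* All our instances depend on finitely many real random variables, so they can be realized on $[0,1)$. For an integer $n'$ and independent uniform variables $U_0,\dots,U_{n'-1}$, let

$$\mathcal T(w)=n'w+U_{\lfloor n'w\rfloor}\pmod 1.$$

Every realization of $\mathcal T$ preserves the uniform law. Thus $f(x,\mathcal T(w))$ is admissible and has the same risks as $f$.

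With probability at least $1-T^2/n'$, the indices $\lfloor n'w_t\rfloor$, $t\le T$, are distinct. Conditionally on any such $w_1,\dots,w_T$, the $\mathcal T(w_t)$ are independent and uniform. Letting $n'\to\infty$, a successful method with budget $T$ still succeeds with probability at least $2/3$ when the revealed environments are replaced by independent dummy variables. We may therefore assume that only the outputs are observed.

*Step 4: change of measure.* Let $\hat z=\inf\{x_1:x\in\hat\Pi\}$, and suppose $I\le\epsilon$ on instance $z$. By $I^{(i)}\le\epsilon$ and (B.4), $\hat\Pi$ contains a point within distance $R$ of $z$. By $I^{(ii)}\le\epsilon$, (B.4) and (B.5), it contains no point with $x_1\le z_1-R$. Hence $|\hat z-z_1|\le R$.

Let $\mathbb P_z$ be the law of the run on instance $z$. Let $\mathbb P_0$ be its law when the first output at $x$ is instead $a\chi_n(x)$ times a draw from $\mu_0$. Under $\mathbb P_0$, the probability of $|\hat z-z_1|\le R$, averaged over $z$, is at most $2R=1/10$.

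The chain rule and (P2) give $\int\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\,dz\le T\kappa$. By the inequalities of Pinsker and Jensen, $\frac23-\frac1{10}\le\sqrt{T\kappa/2}$. ∎

### B.6. Proof of Theorem 4.2

The upper bound is Theorem 4.1. By Lemma B.1, it suffices to construct hidden peaks of every small height $\Delta$ with the following information:

- $O(\Delta^{2+d/\nu})$ for all three types;
- $O(\Delta^{1+d/2})$ for shortfall type;
- $O(\Delta^{1+d})$ for quantile type.

**The exponent $2+d/\nu$.** We adapt the bump construction of Scarlett et al. (2017). We first choose $Y$ uniform on an interval $E\subset[-1,1]$, and a smooth $v$ compactly supported inside $E$, such that for small $\sigma\ge0$,

$$c\sigma\le\rho(Y+\sigma v(Y))-\rho(Y)\le C\sigma.$$

For quantile type, take $E=[-\alpha,1-\alpha]$ and $v=1$ near zero, with $\alpha=1/2$ for the probabilistic threshold. The other risks, apart from the variance, are homogeneous of degree one and Lipschitz in $L^2$. For these, choose $E$ with $\rho(Y)\ne0$, and $v(Y)$ close in $L^2$ to $\mathrm{sign}(\rho(Y))\,Y$. The choice for the standard deviation also works for the variance.

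The map $y\mapsto y+\sigma v(y)$ is a diffeomorphism of $E$ with derivative $1+O(\sigma)$. So the divergence from $\mu_0=\mathrm{law}(Y)$ is $O(\sigma^2)$. Put $b(x)=\prod_i\mathrm{sinc}^2x_i$ and

$$Y_z(x)=Y+\sigma\,b((x-z)/h)\,v(Y).$$

Take $h=\sigma^{1/\nu}$ for a Matérn kernel, and $h$ a small constant for the Gaussian kernel. Then (P1) holds with $\Delta=c\sigma$, and (P2) holds with $\kappa=C\sigma^2h^d$. By (B.3), $\sigma\|\chi_nb((\cdot-z)/h)\|_{\mathcal H}\le C$, which gives (P3).

**Focusing plane waves.** Put $l=d+3$. For any $A,\varsigma>0$ there is an even $\beta\in C_c^\infty(\mathbb R)$ with

$$\beta=1\text{ on }[-A,A],\qquad\beta\ge-\varsigma,\qquad\int t^i\beta(t)\,dt=0\quad(0\le i<l). \tag{B.6}$$

To construct it, take a nonnegative smooth cutoff equal to 1 on $[-A,A]$, with moments $m_i$. Take smooth $g_0,\dots,g_{l-1}$ supported in $(1,2)$ with $\int t^ig_j=\delta_{ij}$. Subtract $\sum_jm_j\Theta^{-j-1}g_j(t/\Theta)$ for a large constant $\Theta$, and symmetrize.

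Let $\zeta$ be $\beta'$ or $\beta''$, let $c_0=1/(2\|\zeta\|_\infty)$, and let $\eta>0$ be small. Draw independently:

- a vector $\theta$ with a smooth rotation-invariant density supported in $|\theta|\le1/(2\sqrt d)$;
- a phase $\varphi\in[-\pi,\pi]$ with density $\{1-c_0\zeta(\varphi/\eta)\}/(2\pi)$.

Define

$$W_z(x)=\sin(\theta^\top(x-z)+\varphi).$$

By (B.3), these waves satisfy (P3), as do constants in $[-1,1]$.

Let $r=|x-z|\le\sqrt d$. The phase at $x$, taken modulo $2\pi$, has density $\{1-c_0\zeta_r(t)\}/(2\pi)$, where $\zeta_r(t)=\mathbb E\,\zeta((t-r\theta_1)/\eta)$. Moreover,

$$|\zeta_r|\le C(1+r/\eta)^{-l},\qquad\zeta_r(t)=0\ \text{ unless }\ |t|\le\min\{1,\,C(\eta+r)\}. \tag{B.7}$$

The support claim follows from $|r\theta_1|\le1/2$. For the decay, (B.6) shows that $\zeta$ is the $l$-th derivative of a compactly supported smooth function. Integrate by parts $l$ times against the smooth density of $\theta_1$. Each integration gains a factor $\eta/r$. Together with $|\zeta_r|\le\|\zeta\|_\infty$, this proves (B.7).

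**The exponent $1+d/2$.** Use $\zeta=\beta''$. Let $V_\infty$ have density $\frac32(1+|v|)^{-4}$, and let $V$ be $V_\infty$ conditioned on $|V_\infty|\le1/\eta$. Then $V$ is symmetric and $\mathbb EV^2\le\mathbb EV_\infty^2=1$. For a parameter $p\le1/2$, set

$$Y_z=\begin{cases}W_z&\text{with probability }p,\\ \text{the constant function }\eta V&\text{with probability }1-p.\end{cases}$$

Let $\mu_0$ be the marginal law when $\varphi$ is uniform. It does not depend on $x$ or $z$. The constant paths put a large mass near zero, which conceals the perturbation.

*Information.* By (B.7), the densities of $\mu_{z,x}$ and $\mu_0$ differ only where $|y|\le\min\{\sin1,\,C(\eta+r)\}$. There they differ by at most $Cp(1+r/\eta)^{-l}$. On the same set, the constant paths give $\mu_{z,x}$ a density of at least $c\eta^{-1}(1+r/\eta)^{-4}$. Bounding KL by the $\chi^2$ divergence,

$$\mathrm{KL}(\mu_0\|\mu_{z,x})\le Cp^2\eta^2(1+r/\eta)^{5-2l}.$$

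Since $2l-5>d$, integration over $z$ gives (P2) with

$$\kappa=Cp^2\eta^{d+2}. \tag{B.8}$$

*Risk away from the focus.* If $r\ge R$, the total variation distance between $\mu_{z,x}$ and $\mu_0$ is $O(p\eta^l)$. For Lipschitz $\rho$, a maximal coupling gives

$$|\rho(\mu_{z,x})-\rho(\mu_0)|=O(p\eta^l)=o(p\eta^2). \tag{B.9}$$

*Risk at the focus.* Write $\mu_+=\mu_{z,z}$, and use subscripts $0$ and $+$ for the functions $H$, $Q$ and $q$ of $\mu_0$ and $\mu_+$. Both laws are symmetric, so they have mean zero. On the support of $\beta''(t/\eta)$ we have $\sin t=t+O(\eta^3)$. Hence, uniformly in $s$,

$$H_0(s)-H_+(s)=\frac{pc_0}{2\pi}\int(s-\sin t)_+\,\beta''(t/\eta)\,dt=\frac{pc_0}{2\pi}\{\eta^2\beta(s/\eta)+O(\eta^4)\}. \tag{B.10}$$

On mean-zero laws, the negative mean absolute deviation equals $-2H(0)$. With $p=1/2$, (B.10) shows that it increases by at least $c\eta^2$.

For a general concave Lipschitz $\rho$, let $\lambda$ be a measure satisfying (3.3) at $Y\sim\mu_+$, of mass at most $2K$. Taking $s=q_0(u)$ in (3.2) gives $Q_+(u)-Q_0(u)\ge(H_0-H_+)(q_0(u))$. Therefore

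$$\rho(\mu_+)-\rho(\mu_0)\ge\frac{pc_0\eta^2}{2\pi}\Big\{\int\beta(q_0(u)/\eta)\,\lambda(du)-O(\eta^2)\Big\}.$$

Suppose there are $u_1\in(0,1/2)$ and $c_1>0$, independent of $\beta$ and $\eta$, such that

$$\lambda([u_1,1-u_1])\ge c_1\qquad\text{and}\qquad p\le u_1/4. \tag{B.11}$$

Choose $A=2/\sqrt{u_1}$ and $\varsigma=c_1/(4K)$ in (B.6). Chebyshev's inequality gives $\mu_0(|y|>A\eta)\le p+A^{-2}\le u_1/2$. So $\beta(q_0(u)/\eta)=1$ on $[u_1,1-u_1]$, and the integral above is at least $c_1-2K\varsigma=c_1/2$. Thus, for small $\eta$,

$$\rho(\mu_+)-\rho(\mu_0)\ge c\,p\,\eta^2. \tag{B.12}$$

For a spectral risk other than the mean, (3.3) holds with equality for the fixed nonzero measure $\lambda=-d\gamma$. Hence (B.11) holds with a constant $p$. By (B.8), (B.9) and (B.12), every risk of shortfall type has a hidden peak with $\Delta=c\eta^2$ and $\kappa=O(\eta^{d+2})=O(\Delta^{1+d/2})$.

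**The exponent $1+d$.** Use $\zeta=\beta'$ with $A=\varsigma=1$. Take $\alpha=1/2$ for the probabilistic threshold. Put $p=\min\{\alpha,1-\alpha\}$ and $\alpha'=(\alpha-p/2)/(1-p)\in(0,1)$.

With probability $p$, let $Y_z=UW_z$, where $U$ is independent and uniform on $[1/2,1]$. Otherwise let $Y_z$ be a constant drawn uniformly from $[-\alpha',1-\alpha']$. Again let $\mu_0$ correspond to a uniform phase. Its $\alpha$-quantile is zero.

All marginal densities are bounded, because $\int_{\max\{|y|,1/2\}}^1(u^2-y^2)^{-1/2}\,du\le C$. The constant paths bound them below near zero. Moreover,

$$\mathbb P(Y_z(x)\le0)=\alpha-\frac{pc_0}{2\pi}\int_{-\pi}^0\zeta_r(t)\,dt.$$

The integral equals $\eta\beta(0)=\eta$ when $r=0$, and is $O(\eta^l)$ when $r\ge R$. With the density bounds, this gives Condition 2.1 and (P1) with $\Delta=c\eta$ for both risks.

Finally, $Y_z(x)$ is obtained from the phase at $x$ by a randomization that does not depend on $z$. Data processing and (B.7) give

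$$\mathrm{KL}(\mu_0\|\mu_{z,x})\le C\int\zeta_r^2\le C\eta(1+r/\eta)^{1-2l}.$$

Integrating over $z$ yields $\kappa=O(\eta^{d+1})=O(\Delta^{1+d})$. ∎

### B.7. Proof of Theorem 4.3

We use the shortfall construction with $p$ proportional to $\eta$, and verify (B.11).

Since $\rho$ is not the mean, there is a mean-zero $Y$ with $\rho(Y)\ne0$. Its measure in (B.1) is nonzero. Since $Q_{V_\infty}<0$ on $(0,1)$, (B.1) gives $\rho(V_\infty)<0$. Write $\rho(V_\infty)=-4c_1$. By the Lipschitz property, $\rho(V)\le-3c_1$ for small $\eta$.

A variable with law $\mu_+$ can be coupled with $\eta V$ at $L^1$ distance at most $2p$. Also, $|Q_V(u)|\le\sqrt{\min\{u,1-u\}}$ by the Cauchy–Schwarz inequality and $\mathbb EV=0$. Hence

$$-\rho(\mu_+)\ge3c_1\eta-2Kp,\qquad|Q_+(u)|\le\eta\sqrt{\min\{u,1-u\}}+2p.$$

Let $\lambda$ be the measure of Lemma 3.1 at $\mu_+$. By (B.1), $\rho(\mu_+)=\int Q_+\,d\lambda$. Thus, for any $u_1\in(0,1/2)$,

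$$3c_1\eta-2Kp\le4Kp+\eta\{2K\sqrt{u_1}+\lambda([u_1,1-u_1])\}.$$

Take $p=c_1\eta/(6K)$, and choose $u_1$ with $2K\sqrt{u_1}\le c_1$. Then (B.11) holds for small $\eta$, with $u_1$ and $c_1$ depending only on $\rho$. By (B.8), (B.9) and (B.12), there is a hidden peak with $\Delta=c\eta^3$ and $\kappa=O(\eta^{d+4})$. Lemma B.1 gives the first claim.

For the best case, let $Y_z(x)=b((x-z)/h)$ with probability $p$, and $Y_z=0$ otherwise, where $h$ is a small constant. For the worst case, replace $b$ by $b-1$. These are hidden peaks of height 1, with $\rho_0=0$ and $\rho_0=-1$ respectively. Taking $\mu_0=\delta_0$ gives $\kappa\le-\log(1-p)$. Letting $p\to0$ in Lemma B.1 shows that $T^*(\epsilon)=\infty$. ∎

### B.8. Proof of Theorem 4.4

Draw $\lceil\tau^{-2}\rceil$ environments and evaluate each at all nodes of $\mathcal I_0$. This costs $\tilde O(\tau^{-2-d/\nu})$. By (3.1) and Lemma 3.2, interpolation recovers every sampled path with uniform error $\tilde O(\tau)$.

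Every path varies by at most $3\tau$ over distance $\tau/L_1$. Apply Hoeffding's inequality on a $\tau/L_1$-net in $x$ and a grid of mesh $\tau$ in $s$. The empirical shortfall function of the interpolated paths is then uniformly within $\tilde O(\tau)$ of the true one. Under Condition 2.1, the same holds for the empirical distribution function. Lemma 3.1, Condition 2.1 and the last step of Section B.4 complete the proof. ∎
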